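# A RANK THRESHOLD FOR THE NUMBER OF SWEEPS IN SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ convex functions $\theta_i(x_i)$ subject to $\sum_i A_ix_i=b$. The alternating direction method with Gaussian back substitution and its relatives work in sweeps: they solve one penalized subproblem per block and then correct the result. We ask how few sweeps suffice when the inputs of the subproblems and the correction may be chosen freely. We assume that the problem is feasible, that each block ranges over a compact convex set on which $|\theta_i(x_i)|$ and $\|A_ix_i\|$ are at most $R$, and that each subproblem reports a minimizer and its objective value. The answer changes abruptly with $d=\max_i\operatorname{rank}A_i$. If $d\le2$, then for any fixed penalty parameter, accuracy $\varepsilon$ in objective and constraint is reached with $O(\log^5(2mR/\varepsilon))$ sweeps and $O(\log(2mR/\varepsilon))$ corrections, each of which is a linear program. No smoothness, strong convexity, error bound, constraint qualification, or condition number is involved. If $d=3$ and $m$ is large, every method needs more than $\frac12m^{1/20}$ sweeps to reach accuracy $1/m$ on some problem with $R=1$. This holds even for randomized methods that know the matrices, have unlimited computing power, and choose a new order of the blocks before every sweep.

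**Key words.** alternating direction method, separable convex programming, prediction-correction method, column generation, oracle complexity, lower bound

**AMS subject classifications.** 90C25, 90C60, 65K05, 68Q17

## 1. Introduction

Many decomposition methods are designed for the model

$$
\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}
$$

with convex functions $\theta_i:\Re^{n_i}\to\Re$, closed convex sets $\mathcal X_i$, matrices $A_i\in\Re^{l\times n_i}$, and $b\in\Re^l$. Methods of alternating direction type use $\theta_i$ and $\mathcal X_i$ only through the subproblem

$$
\min\Big\{\theta_i(x_i)+\frac\beta2\|A_ix_i-a_i\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\tag{1.2}
$$

where $\beta>0$ is a penalty parameter and the method supplies $a_i\in\Re^l$. Solving (1.2) once for every block is called a *sweep*.

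The alternating direction method of multipliers (ADM) performs its sweeps in Gauss–Seidel fashion. For $m\ge3$ it may diverge [5], even when the third of three matrices is the identity [27]. He, Tao, and Yuan [12] proved that convergence is restored when each sweep is followed by a Gaussian back substitution. They closed their paper by proposing the study of other substitution procedures and of the resulting convergence rates. Many convergent corrections are now available [13, 14], as are symmetrized [17] and randomly permuted [23] sweeps.

The rates known for such methods are mainly of two kinds. For general convex problems the number of sweeps is a power of $1/\varepsilon$; see [13]. Bounds proportional to $\log(1/\varepsilon)$ rest on an error bound or a growth condition, whose constant enters the estimate [8, 13, 16]. For matrix games, a random perturbation replaces such a constant by a polynomial in the dimension and the inverse noise level [1]. The number of blocks also matters: the orders underlying [12] and [17] can be slow on quadratic problems with many blocks [26].

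These results do not tell us whether the limitations come from the particular corrections or from the sweep itself. We therefore ask the following question.

> With the best possible choice of the vectors $a_i$ and of the correction, can (1.1) be solved in a number of sweeps that is polylogarithmic in $m$ and $1/\varepsilon$, whatever the conditioning?

We answer it for feasible problems with compact $\mathcal X_i$ on which $|\theta_i(x_i)|\le R$ and $\|A_ix_i\|\le R$. Each subproblem is assumed to report a minimizer and the value of $\theta_i$ there. Let $d=\max_i\operatorname{rank}A_i$.

* **For $d\le2$ the answer is yes** (Theorem 4.5). For any fixed $\beta$, a deterministic method reaches accuracy $\varepsilon$ in $O(\log^{2d+1}(2mR/\varepsilon))$ sweeps. Its correction is a linear program of nearly linear size in $m$. Each correction multiplies a duality gap by at most $3/4$, up to a prescribed additive tolerance.
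* **For $d\ge3$ the answer is no** (Theorem 5.4). For large $m$, accuracy $1/m$ requires more than $\frac12m^{1/20}$ sweeps, already when $\theta=0$ and every $\mathcal X_i$ is a polytope of dimension at most three. The order of each sweep is arbitrary, provided that it is fixed when that sweep begins.

The case $d=2$ contains classical separable programming, in which the objective and all inequality constraints are sums of univariate convex functions (Remark 4).

The closest earlier upper bounds are the following. For scalar blocks, piecewise linear approximation is an old idea [18]. Hochbaum and Shanthikumar [15] use logarithmically many linear programs, whose size grows with the largest subdeterminant of the constraint matrix. They approximate an optimal point, whereas we approximate the optimal value. Chubanov [6] gives a polynomial-time descent method for scalar blocks. For blocks of any dimension, Dong, Jiang, Lee, Padmanabhan, and Ye [9] need a number of oracle calls that is nearly linear in $\sum_in_i$. Their calls are chosen one after another, so the resulting bound on sweeps is also nearly linear.

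Existing lower bounds for parallel, distributed, and proximal methods [2, 3, 19, 25] hide their information in functions of many variables, and the bound in [21] restricts access to the constraint matrix. In our lower bound the matrix is known and every block has at most three variables.

Section 2 fixes the model of computation and introduces an auxiliary problem. The method for $d\le2$ is stated in section 3 and analyzed in section 4. Section 5 proves the lower bound, and section 6 contains concluding comments.

## 2. Sweeps and an auxiliary problem

For $R\ge1$, let $\mathcal P(m,d,R)$ be the class of feasible problems (1.1) such that each $\mathcal X_i$ is compact, $\operatorname{rank}A_i\le d$, and

$$
|\theta_i(x_i)|\le R,\qquad\|A_ix_i\|\le R\qquad\forall\,x_i\in\mathcal X_i .
$$

The dimensions $n_i$ and $l$ are unrestricted. Write $\theta^*$ for the optimal value. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point $x\in\mathcal X_1\times\dots\times\mathcal X_m$ with

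$$
\theta(x)\le\theta^*+\varepsilon,\qquad\Big\|\sum_iA_ix_i-b\Big\|\le\varepsilon .
$$

A *method* is given $A_1,\dots,A_m$, $b$, $R$, $\beta$, and $\varepsilon$. A *call* to block $i$ submits a vector $a_i$ and receives a minimizer $\tilde x_i$ of (1.2) together with $\theta_i(\tilde x_i)$. In a *sweep*, the method first chooses an order of the blocks and then calls each block once in that order. The order may depend on all previous sweeps. Each $a_i$ may depend on all previous answers, including those of the current sweep. Any other computation, in exact real arithmetic, is free.

This model contains Jacobi, Gauss–Seidel, symmetric, and randomly permuted sweeps, followed by any linear or nonlinear correction. In particular it contains the method of [12].

From here to the end of section 4 we assume $d\le2$. A block with $A_i=0$ is solved by one call and can be removed, so let $d_i=\operatorname{rank}A_i\in\{1,2\}$. Put

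$$
\Lambda=\log\frac{2mR(\beta+\beta^{-1})}{\varepsilon},\qquad
\rho=\max\Big\{\beta,\frac{6m^2R}{\varepsilon^2}\Big\},\qquad
L=3\rho R,\qquad
\delta=\frac{\varepsilon}{40m}.\tag{2.1}
$$

The logarithms of $\rho$, $L$, and $1/\delta$ are $O(\Lambda)$. All implied constants are absolute.

Let the columns of $U_i\in\Re^{l\times d_i}$ form an orthonormal basis of the range of $A_i$. Define $B_i=[-R,R]^{d_i}$ and

$$
F_i(y)=\min_{x\in\mathcal X_i}\Big\{\theta_i(x)+\frac\rho2\|A_ix-U_iy\|^2\Big\}.
$$

This is a Moreau envelope of the closed convex function

$$
f_i(p)=\min\{\theta_i(x)\mid x\in\mathcal X_i,\ U_i^TA_ix=p\},
$$

whose domain lies in the ball of radius $R$. Its gradient at $y$ has the form $\rho(y-p)$ with $\|p\|\le R$. Hence $F_i$ is convex and $L$-Lipschitz on $B_i$. The auxiliary problem is

$$
\min\Big\{\sum_iF_i(y_i)\ \Big|\ \sum_iU_iy_i=b,\ y_i\in B_i\Big\},\tag{2.2}
$$

and its dual function is

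$$
q(\lambda)=\lambda^Tb+\sum_i\min_{y\in B_i}\{F_i(y)-\lambda^TU_iy\}.
$$

If $x^*$ solves (1.1), then $y_i=U_i^TA_ix_i^*$ is feasible for (2.2) and $F_i(y_i)\le\theta_i(x_i^*)$. Therefore

$$
q(\lambda)\le\theta^*\qquad\forall\,\lambda\in\Re^l.\tag{2.3}
$$

## 3. A prediction-correction method for blocks of rank at most two

A *column* of block $i$ is a triple $(y,x,c)\in B_i\times\mathcal X_i\times\Re$ with

$$
c\ge\theta_i(x)+\frac\rho2\|A_ix-U_iy\|^2.\tag{3.1}
$$

Thus $c\ge F_i(y)$, and a convex combination of columns is a column. A column is *accurate* if $c\le F_i(y)+\delta$.

A finite set of columns defines a convex piecewise linear model $\hat F_i\ge F_i$. The value $\hat F_i(y)$ is the least $c$ among the convex combinations $(y,x,c)$ of these columns, and it is $+\infty$ if there is none.

An iterate consists of a multiplier $\lambda^k$ and one column $(y_i^k,x_i^k,c_i^k)$ per block, with $\sum_iU_iy_i^k=b$. The multiplier determines the reduced costs

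$$
\varphi_i^k(y)=F_i(y)-(\lambda^k)^TU_iy-\min_{y'\in B_i}\{F_i(y')-(\lambda^k)^TU_iy'\}\ \ge0,\qquad y\in B_i .
$$

Let $r_j=2^{1-j}R$, and let $J=O(\Lambda)$ be the least index with $r_J\le\delta/L$. Around $y_i^k$ we place the *rings*

$$
S_{ij}^k=\{y\in B_i\mid\|y-y_i^k\|_\infty=r_j\},\qquad j=0,\dots,J .
$$

**Algorithm.** Set $\lambda^0=0$. Find a feasible point $y^0$ of (2.2) by linear programming, and take an accurate column at each $y_i^0$. Iteration $k$ has two steps.

**Step 1. Ring step (prediction).** Each block, independently of the others, collects

(a) its current column;

(b) accurate columns at the vertices of the box $\{y\in B_i\mid\|y-y_i^k\|_\infty\le r_J\}$;

(c) enough further columns for the resulting model $\hat F_i^k$ to satisfy

$$
\hat F_i^k(y)\le F_i(y)+\tfrac12\varphi_i^k(y)+5\delta\qquad\forall\,y\in S^k_{i0}\cup\dots\cup S^k_{iJ}.\tag{3.2}
$$

**Step 2. Linear programming step (correction).** Solve

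$$
\min\Big\{\sum_i\hat F_i^k(y_i)\ \Big|\ \sum_iU_iy_i=b\Big\}\tag{3.3}
$$

as a linear program in the weights of the columns. Let $(y_i^{k+1},x_i^{k+1},c_i^{k+1})$ be the optimal convex combinations, and let $\hat\lambda^k$ be an optimal multiplier of the coupling constraint. Set

$$
\lambda^{k+1}=\tfrac12(\lambda^k+\hat\lambda^k).\tag{3.4}
$$

*Remark 1.* By (a), the program (3.3) is feasible. Its variables are bounded, so optimal weights and multipliers exist. Section 4.1 shows how to carry out (b) and (c) with calls to (1.2). The minimum in the definition of $\varphi_i^k$ is never computed.

*Remark 2.* Problem (3.3) is a Dantzig–Wolfe master problem [7], and (3.4) is a dual smoothing of the kind introduced by Wentges [24]. It is known that the gap falls geometrically whenever a smoothed multiplier fails to generate an improving column [22], and Theorem 4.4 is a variant of that observation. The role of the rings is to force such a fall at every iteration with few columns.

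*Remark 3.* The algorithm uses the same subproblems as [12], but it chooses the vectors $a_i$ separately for each block, so the calls of a sweep can run in parallel. Its correction costs much more than a back substitution. Our purpose is to count sweeps and corrections, and we make no claim about practical running time.

*Remark 4.* Consider minimizing $\sum_jg_{0j}(t_j)$ over a box subject to inequalities $\sum_jg_{kj}(t_j)\le0$, where all $g_{kj}$ are univariate convex functions. Introduce one block $(t_{kj},s_{kj})$ in a bounded part of the epigraph of each $g_{kj}$, and one bounded slack for each inequality. The objective and all remaining constraints are then linear. This gives a problem (1.1) with $d\le2$.

## 4. Convergence of the method

The analysis has three parts:

(1) Step 1 needs only polylogarithmically many calls to each block.

(2) Step 2 contracts the duality gap of (2.2).

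(3) A small gap yields an $\varepsilon$-solution of (1.1).

Each part occupies one subsection.

### 4.1. The cost of the prediction

We fix a block and omit its index.

**Lemma 4.1.** *For any $y\in B$, an accurate column at $y$ can be found with $O(\Lambda)$ calls.*

*Proof.* For $z\in\Re^{d_i}$, let $x(z)$ be the answer to the call $a=Uz$, and put $p(z)=U^TAx(z)$. Then $p$ is the proximal map of $f/\beta$, and $\theta(x(z))=f(p(z))$. The vector

$$
G(z)=\beta(z-p(z))+\rho(p(z)-y)=\beta z+(\rho-\beta)p(z)-\rho y
$$

is a subgradient at $p(z)$ of the $\rho$-strongly convex function $f+\frac\rho2\|\cdot-y\|^2$. The minimum of this function is $F(y)$, so

$$
\theta(x(z))+\frac\rho2\|Ax(z)-Uy\|^2\le F(y)+\frac{\|G(z)\|^2}{2\rho}.
$$

It therefore suffices to find $z$ with $\|G(z)\|\le\gamma:=\sqrt{2\rho\delta}$.

If $p^*$ minimizes $f+\frac\rho2\|\cdot-y\|^2$, then $z^*=p^*+\frac\rho\beta(y-p^*)$ satisfies $G(z^*)=0$ and $\|z^*\|\le3\rho R/\beta$. Since $p$ is firmly nonexpansive and the squared norm is convex,

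$$
G(z)^T(z-z^*)\ge\beta\|z-z^*\|^2+(\rho-\beta)\|p(z)-p^*\|^2\ge\frac1\rho\|G(z)\|^2 .
$$

Consequently, if $\|G(z)\|>\gamma$, the halfspace $\{z'\mid G(z)^T(z'-z)\le0\}$ contains the ball of radius $\gamma/\rho$ about $z^*$.

Start from the cube of half-side $3\rho R/\beta+\gamma/\rho$ centered at the origin. Repeatedly call the centroid $z$ of the current body and cut the body with this halfspace. By Grünbaum's theorem [10], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The ball survives every cut made with $\|G(z)\|>\gamma$. Hence there are $O(\Lambda)$ such cuts. ∎

The next construction uses geometrically spaced levels, like the approximation sets of [11].

**Lemma 4.2.** *Let $S\subset B$ be a segment of length at most $2R$. With $O(\Lambda^2)$ applications of Lemma 4.1, one can find $O(\Lambda)$ columns whose model satisfies $\hat F\le F+\frac12\varphi^k+5\delta$ on $S$.*

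*Proof.* Write $S=\{y(t)=y(0)+tv\mid0\le t\le1\}$. The function $F(y(t))$ is $V$-Lipschitz in $t$, where $V=2RL$. Let $\gamma$ be the projection of $\gamma_0=(\lambda^k)^TUv$ onto $[-V,V]$, and put

$$
\psi(t)=F(y(t))-\gamma t,\qquad\mu=\min_{[0,1]}\psi .
$$

The function $\psi$ is convex and $2V$-Lipschitz. We claim that

$$
\psi(t)-\mu\le\varphi^k(y(t)).\tag{4.1}
$$

If $\gamma=\gamma_0$, the two sides differ by a constant, the left side has minimum zero, and $\varphi^k\ge0$. If $\gamma_0>V$, then $\psi$ is nonincreasing and

$$
\varphi^k(y(t))\ge\varphi^k(y(t))-\varphi^k(y(1))=\psi(t)-\mu+(\gamma_0-V)(1-t).
$$

The case $\gamma_0<-V$ is symmetric, so (4.1) holds.

An accurate column at $y(t)$ gives a value $\tilde\psi(t)\in[\psi(t),\psi(t)+\delta]$. We first find a point $t_0$ with $\tilde\psi(t_0)\le\mu+2\delta$ by ternary search.

Let $t'<t''$ be the trisection points of the current interval. If $\tilde\psi(t')\le\tilde\psi(t'')$, discard the right third, and otherwise discard the left third. In the first case $\psi(t'')-\psi(t')\ge-\delta$, so convexity gives $\psi\ge\psi(t'')-\delta$ on the discarded part. The second case is symmetric. Thus, if a minimizer is ever discarded, some evaluated point has $\tilde\psi\le\mu+2\delta$.

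After $O(\Lambda)$ steps the interval has length at most $\delta/(2V)$, and we evaluate one point in it. If a minimizer remains in the interval, this point has $\tilde\psi\le\mu+2\delta$. We take for $t_0$ an evaluated point with the least value of $\tilde\psi$.

Next define the levels $s_j=\tilde\psi(t_0)+(3/2)^j\delta$ for $j=0,1,\dots$, ending when $(3/2)^j\delta\ge2V+\delta$. There are $O(\Lambda)$ levels, and the last one satisfies $\psi\le s_j-\delta$ on $[0,1]$.

For each level we find a point $t_j^+\ge t_0$. If $\tilde\psi(1)\le s_j$, put $t_j^+=1$. Otherwise bisect $[t_0,1]$, keeping $\tilde\psi\le s_j$ at the left end and $\tilde\psi>s_j$ at the right end. Stop when the length is at most $\delta/(2V)$, and let $t_j^+$ be the right end. In both cases

$$
\tilde\psi(t_j^+)\le s_j+2\delta .
$$

Moreover, every $t\ge t_0$ with $\psi(t)\le s_j-\delta$ satisfies $t\le t_j^+$. Indeed, if $t>t_j^+$, then convexity and $\psi(t_0)\le s_j-\delta$ give $\tilde\psi(t_j^+)\le s_j$, contrary to the bisection rule. Define $t_j^-\le t_0$ in the same way. We retain the columns at $t_0$ and at all $t_j^\pm$.

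Let $\hat\psi(t)=\hat F(y(t))-\gamma t$. Given $t$, choose the least $j$ with $\psi(t)\le s_j-\delta$. Then $t\in[t_j^-,t_j^+]$, and so $\hat\psi(t)\le s_j+2\delta$. If $j=0$, this is at most $\mu+5\delta$. If $j>0$, then $(3/2)^{j-1}\delta<\psi(t)-\tilde\psi(t_0)+\delta$, and $\tilde\psi(t_0)\ge\mu$ yields

$$
s_j\le\psi(t)+\tfrac12(\psi(t)-\mu)+\tfrac32\delta .
$$

In either case $\hat\psi(t)-\psi(t)\le\frac12(\psi(t)-\mu)+5\delta$. Now apply (4.1). ∎

If $d_i=1$, each ring has at most two points, and accurate columns there give (3.2). If $d_i=2$, each ring consists of at most four segments, to which Lemma 4.2 applies. Adding columns can only lower a model. Hence Step 1 costs block $i$ at most $O(\Lambda^{2d_i})$ calls and produces $O(\Lambda^{d_i})$ columns.

### 4.2. Contraction of the duality gap

Define

$$
e_i^k=c_i^k-F_i(y_i^k)+\varphi_i^k(y_i^k),\qquad
\hat\varphi_i^k=\varphi_i^k+\hat F_i^k-F_i .
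$$

The function $\hat\varphi_i^k$ is convex, because $\varphi_i^k-F_i$ is affine. By (a),

$$
0\le\varphi_i^k(y_i^k)\le\hat\varphi_i^k(y_i^k)\le e_i^k.\tag{4.2}
$$

For all $y_i\in B_i$ we have

$$
\sum_iF_i(y_i)-(\lambda^k)^T\Big(\sum_iU_iy_i-b\Big)=q(\lambda^k)+\sum_i\varphi_i^k(y_i).\tag{4.3}
$$

In particular, the duality gap of the iterate is

$$
\Delta_k:=\sum_ic_i^k-q(\lambda^k)=\sum_ie_i^k .
$$

Condition (3.2) concerns only the rings. The next lemma shows that it controls the model halfway toward every point of $B_i$.

**Lemma 4.3.** *For every $y\in B_i$,*

$$
\hat\varphi_i^k\Big(\frac{y_i^k+y}2\Big)\le\frac34\varphi_i^k(y)+\frac34e_i^k+5\delta.\tag{4.4}
$$

*Proof.* Omit the indices $i$ and $k$, and write $\bar y=y_i^k$.

Suppose first that $\|y-\bar y\|_\infty<r_J$. The box in (b) has diameter at most $3r_J$, so

$$
\hat F(y)\le F(y)+\delta+3Lr_J\le F(y)+4\delta .
$$

By convexity and (4.2), the left side of (4.4) is at most $\frac12\varphi(y)+\frac12e+2\delta$.

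Otherwise there is a $j$ with $r_j\le\|y-\bar y\|_\infty<2r_j$. Put $t=r_j/\|y-\bar y\|_\infty\in(\frac12,1]$. The point $y'=\bar y+t(y-\bar y)$ lies on a ring. By (3.2) and the convexity of $\varphi$,

$$
\hat\varphi(y')\le\tfrac32\varphi(y')+5\delta\le\tfrac32\big(t\varphi(y)+(1-t)e\big)+5\delta .
$$

Since $\frac12(\bar y+y)=(1-\frac1{2t})\bar y+\frac1{2t}y'$, it follows that

$$
\hat\varphi\Big(\frac{\bar y+y}2\Big)\le\frac34\varphi(y)+\Big(\frac14+\frac1{4t}\Big)e+\frac{5\delta}{2t}.
$$

As $t>\frac12$, this proves (4.4). ∎

**Theorem 4.4.** *The iterates satisfy*

$$
\Delta_{k+1}\le\tfrac34\Delta_k+5m\delta.\tag{4.5}
$$

*Proof.* Take any $y_i\in B_i$. Put $r=\sum_iU_iy_i-b$ and $y_i'=\frac12(y_i^k+y_i)$, so that $\sum_iU_iy_i'-b=\frac12r$. We use, in turn, linear programming duality for (3.3), identity (4.3), and Lemma 4.3 together with $\varphi_i^k\ge0$:

$$
\begin{aligned}
\sum_ic_i^{k+1}
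&\le\sum_i\hat F_i^k(y_i')-\tfrac12(\hat\lambda^k)^Tr\\
&=q(\lambda^k)+\sum_i\hat\varphi_i^k(y_i')-\tfrac12(\hat\lambda^k-\lambda^k)^Tr\\
&\le q(\lambda^k)+\sum_i\varphi_i^k(y_i)-(\lambda^{k+1}-\lambda^k)^Tr+\tfrac34\Delta_k+5m\delta .
\end{aligned}
$$

By (4.3), the last line equals

$$
\sum_iF_i(y_i)-(\lambda^{k+1})^Tr+\tfrac34\Delta_k+5m\delta .
$$

Minimizing over the $y_i$ gives (4.5). ∎

### 4.3. The number of sweeps

**Theorem 4.5.** *Let $d\in\{1,2\}$, $\beta>0$, and $\varepsilon\in(0,1]$, and let $\Lambda$ be given by (2.1). On every problem in $\mathcal P(m,d,R)$, the algorithm finds an $\varepsilon$-solution with $O(\Lambda^{2d+1})$ sweeps. It solves $O(\Lambda)$ linear programs, each with $O(m\Lambda^d)$ variables and at most $l+m$ equations.*

*Proof.* Since $\lambda^0=0$ and $F_i$ is $L$-Lipschitz on $B_i$, we have $\Delta_0\le m(3RL+\delta)$. Theorem 4.4 gives

$$
\Delta_k\le(3/4)^k\Delta_0+20m\delta=(3/4)^k\Delta_0+\varepsilon/2 .
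$$

Hence $\Delta_k\le\varepsilon$ for some $k=O(\Lambda)$ that is known in advance. By (2.3) and (3.1),

$$
\theta(x^k)+\frac\rho2\sum_i\|A_ix_i^k-U_iy_i^k\|^2\le\theta^*+\varepsilon .
$$

This proves the bound on the objective. Since $\theta^*-\theta(x^k)\le2mR$ and $\sum_iU_iy_i^k=b$, it also gives

$$
\Big\|\sum_iA_ix_i^k-b\Big\|^2\le m\sum_i\|A_ix_i^k-U_iy_i^k\|^2\le\frac{2m(2mR+1)}\rho\le\varepsilon^2 .
$$

The blocks carry out Step 1 simultaneously, and a block that finishes early makes dummy calls. The counts now follow from section 4.1. ∎

## 5. A lower bound for blocks of rank three

In dimension three a ring is a surface. If $\mathcal X_i$ is a cone with apex at the current point, the ring meets its boundary in a curve that may have very many corners. We store information in these corners and show that no method can retrieve it quickly.

The construction is a form of pointer chasing [20]. Every approximate solution describes a long path, and the location of the information about each step depends on the preceding steps. Two difficulties arise. First, a convex program can mix paths, and a small amount of flow on a wrong path can mask a wrong turn. We counter this by storing each step many times at nearly disjoint addresses. Second, so many copies could be found by sampling. We counter this by storing each copy as a parity of several bits.

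### 5.1. The construction

Given a large $m$, let $p$ be the largest integer such that $T=2^p$ satisfies $T^{20}\le m$. Then $T>\frac12m^{1/20}$. Put

$$
K=256T,\quad\nu=14p,\quad N=(K+1)\nu,\quad D=2^{15}T,\quad h=128ND^2,\quad M=T^9.\tag{5.1}
$$

Thus $2^\nu=T^{14}$, $N=O(Tp)$, and $h=O(T^3p)$. All estimates below are for sufficiently large $m$.

**The path.** A *vertex* is a pair $v=(j,s)$ with layer $j\in\{0,\dots,N-1\}$ and state $s\in\{0,1\}^\nu$. It has two outgoing *arcs* $(v,\sigma)$, $\sigma\in\{0,1\}$. If $j<N-1$, the arc $(v,\sigma)$ enters the vertex $(j+1,(s_2,\dots,s_\nu,\sigma))$.

Independent uniform bits $\sigma_0,\dots,\sigma_{N-1}$ define a path $v_0,\dots,v_{N-1}$, which starts at $v_0=(0,0)$ and uses the arcs $(v_j,\sigma_j)$. For $j\ge\nu$, the state of $v_j$ is $(\sigma_{j-\nu},\dots,\sigma_{j-1})$.

**The address table.** There are $M$ *memory blocks*. Block $i$ has $D$ *cells* $(i,u)$, $0\le u<D$. Every vertex $v$ is assigned $h$ *groups*. Group $t$ of $v$ is a list of $p$ cells

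$$
\big(i(v,t,r),\,u(v,t,r)\big),\qquad r=1,\dots,p .
$$

All these cells are drawn uniformly, independently of one another and of the path. A memory block is *marked* if it contains a cell listed by a path vertex. A set $C$ of cells *exposes* $v$ if it contains all cells of some group of $v$.

**Lemma 5.1.** *With probability $1-o(1)$, the following three statements hold.*

(E1) *The $Nhp$ cells listed by the path vertices lie in distinct memory blocks.*

(E2) *For every vertex $v$ off the path, at most $16$ pairs $(t,r)$ have $i(v,t,r)$ marked.*

(E3) *Every set of at most $MD/128$ cells exposes at most $T^{11}$ vertices in each layer.*

*Proof.* Statement (E1) fails with probability at most $(Nhp)^2/M=O(p^6/T)$.

For (E2), condition on the path and the addresses of its vertices. Each of the $hp$ addresses of any other vertex independently hits a marked block with probability at most $Nhp/M$. Since $hp\cdot Nhp/M=O(p^5/T^2)\le1/T$, the probability of at least $17$ hits is at most $T^{-17}$. There are only $O(T^{15}p)$ vertices.

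For (E3), fix the set of cells and the layer. The $T^{14}$ vertices of the layer are exposed independently, each with probability at most $h\,128^{-p}=hT^{-7}\le T^{-3}/6$. The probability that at least $T^{11}$ are exposed is at most $(e/6)^{T^{11}}\le2^{-T^{11}}$. There are at most $N2^{MD}$ choices of layer and set, and $MD=2^{15}T^{10}$. ∎

**The hidden bits.** Assume (E1). Give every cell a bit $\chi(i,u)$, uniformly at random subject to the following conditions: for each $j$, the bits in every group of $v_j$ have sum $\sigma_j$ modulo $2$. These groups are disjoint, so the conditions are consistent. Define

$$
P(\kappa)=\Big(1,\frac\kappa{2D},\frac{\kappa^2}{4D^2}\Big),\qquad
\mathcal Z_i=\operatorname{conv}\big(\{0\}\cup\{P(2u+\chi(i,u))\mid0\le u<D\}\big)\subset\Re^3 .
$$

An index $\kappa\in\{0,\dots,2D-1\}$ is *present* in block $i$ if it has the form $2u+\chi(i,u)$, and *absent* otherwise.

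**The problem.** All objective functions are zero. The blocks are:

* a scalar $f(v,\sigma)\in[0,1]$ for each arc;
* a scalar $w(v,t,\omega)\in[0,1]$ for each vertex $v$, group $t$, and pattern $\omega\in\{0,1\}^p$;
* a vector $z_i\in\mathcal Z_i$ for each memory block.

Write $f(v)=f(v,0)+f(v,1)$. The linear constraints are

$$
f(v)=\mathbf 1[v=v_0]+\sum_{(v',\sigma)\text{ entering }v}f(v',\sigma)\qquad\forall\,v,\tag{5.2}
$$

$$
\sum_{\omega:\ \omega_1+\dots+\omega_p\equiv\sigma\ (\mathrm{mod}\ 2)}w(v,t,\omega)=f(v,\sigma)\qquad\forall\,v,t,\sigma,\tag{5.3}
$$

$$
z_i=\sum_{(v,t,r):\ i(v,t,r)=i}\ \sum_\omega w(v,t,\omega)\,P\big(2u(v,t,r)+\omega_r\big)\qquad\forall\,i.\tag{5.4}
$$

There are $O(T^{19}p^2)\le T^{20}$ blocks and at most $T^{20}$ equations. To have exactly $m$ blocks, add scalar blocks in $[0,1]$, each set to zero by its own equation. Finally, multiply all equations by $T^{-2}$.

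The resulting $A_i$ and $b$ depend only on the address table. Every $A_i$ has full column rank. Before scaling, $\|A_ix_i\|$ is at most $\max\{\sqrt{h+2},\,1+\sqrt3p\}\le T^2$, so after scaling it is at most $1$.

### 5.2. Approximate solutions reveal the path

**Lemma 5.2.** *Under (E1) and (E2), the problem belongs to $\mathcal P(m,3,1)$. In every $(1/m)$-solution, the arcs with $f(v,\sigma)>\frac12$ are exactly the arcs of the path.*

*Proof.* To obtain a feasible point, send one unit of flow along the path. Put $w(v_j,t,\omega)=1$ when $\omega$ lists the hidden bits of group $t$ of $v_j$, and set all other scalars to zero. By (E1), the right side of (5.4) is either $0$ or a single point $P(\kappa)$ with $\kappa$ present. It therefore lies in $\mathcal Z_i$.

Now take a $(1/m)$-solution. Let $\eta$ be the sum of the absolute residuals of the unscaled equations (5.2)–(5.4). Then $\eta\le T^{10}T^2/m\le1/10$. Let

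$$
I=\sum_{j=0}^{N-1}f(v_j,1-\sigma_j)
$$

be the total flow that leaves the path. Sum (5.2) over the vertices off the path in one layer, and use induction on the layer. This gives

$$
\sum_{v\text{ in layer }j,\ v\ne v_j}f(v)\le I+\eta .\tag{5.5}
$$

Applying (5.2) along the path gives

$$
f(v_j,\sigma_j)\ge1-I-\eta .\tag{5.6}
$$

It remains to bound $I$.

A marked block $i$ contains exactly one cell $(i,u)$ listed by a path vertex. Let $\kappa_i=2u+1-\chi(i,u)$ be the absent index of that cell. Define the linear function

$$
\pi_i(\zeta)=(\kappa_i^2-1)\zeta_1-4D\kappa_i\zeta_2+4D^2\zeta_3,\qquad\zeta\in\Re^3 .
$$

Its coefficients are at most $8D^2$ in absolute value, and

$$
\pi_i(P(\kappa))=(\kappa-\kappa_i)^2-1 .
$$

Since $\kappa_i$ is absent, $\pi_i\ge0$ on $\mathcal Z_i$. We apply $\pi_i$ to (5.4) and sum over the marked blocks. The terms on the right are of two kinds.

Consider first a term that belongs to a path vertex. Its index $2u+\omega_r$ equals $\kappa_i$ if $\omega_r$ differs from the hidden bit, and it is adjacent to $\kappa_i$ otherwise. The corresponding values of $\pi_i$ are $-1$ and $0$. A pattern of parity $1-\sigma_j$ differs from the hidden bits of a group of $v_j$ in at least one position. By (5.3), the path vertices therefore contribute at most $-hI+\eta$ in total.

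A vertex $v$ off the path contributes through at most $16$ pairs $(t,r)$, by (E2). Each pair contributes at most $4D^2\sum_\omega w(v,t,\omega)$. By (5.3) and (5.5), these vertices contribute at most $64D^2(N(I+\eta)+\eta)$ in total.

Allowing for the residuals of (5.4), we obtain

$$
0\le8D^2\eta-hI+\eta+64D^2\big(N(I+\eta)+\eta\big).
$$

Since $h=128ND^2$, this implies $I\le3\eta$. By (5.6), every path arc carries at least $1-4\eta\ge0.6$. By (5.5) and the definition of $I$, every other arc carries at most $4\eta\le0.4$. ∎

### 5.3. A call reads few cells

The answer of a scalar block does not depend on the hidden bits. For a memory block, $A_i^TA_i$ is a multiple of the identity, so a call returns the Euclidean projection of a chosen point onto $\mathcal Z_i$. The second half of the next proof is the standard conversion of certificates into a decision tree; see [4].

**Lemma 5.3.** *For every $a\in\Re^3$, there is a procedure that determines the projection of $a$ onto $\mathcal Z_i$ by reading at most $98$ cells of block $i$, whatever their bits.*

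*Proof.* Fix an assignment of the $D$ bits, and let $\zeta$ be the projection. We first show that seven cells certify $\zeta$.

The points $P(\kappa)$ lie in a plane. Hence $\zeta$ is a convex combination of $0$ and at most three present points, and three cells certify that $\zeta\in\mathcal Z_i$.

Optimality requires $(a-\zeta)^T(0-\zeta)\le0$, which involves no bits. It also requires every index in

$$
\{\kappa\mid(a-\zeta)^T(P(\kappa)-\zeta)>0\}
$$

to be absent. The defining expression is a polynomial of degree at most two in $\kappa$, so this set consists of at most two runs of consecutive integers. No three consecutive indices are all absent. The set thus has at most four elements, and four more cells certify optimality.

Fix such a certificate for every assignment. As long as two assignments consistent with the bits already read have different projections, read the cells of both certificates.

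One of these two projections differs from the true one. Its certificate must conflict with the true certificate in some cell, since otherwise one assignment would extend both. That cell was previously unread. Each round therefore reads a new cell of the true certificate. There are at most seven rounds, each reading at most fourteen cells. ∎

### 5.4. The lower bound

**Theorem 5.4.** *There is a sequence $\tau_m\to0$ with the following property. For every possibly randomized method that makes at most $\frac12m^{1/20}$ sweeps, there is a problem in $\mathcal P(m,3,1)$ on which it returns a $(1/m)$-solution with probability at most $\tau_m$. The problem can be chosen with $\theta_i=0$, $n_i\le3$, every $\mathcal X_i$ a polytope, and every $A_i^TA_i$ nonsingular.*

*Proof.* We run the method on the random problem of section 5.1. We may assume that it makes exactly $T$ sweeps and is defined for every sequence of answers. We fix its random choices; all bounds will be uniform in them. Calls to memory blocks are answered by Lemma 5.3, so a run is determined by the address table and the bits read.

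*Phases.* In each sweep, divide the $M$ memory blocks, in the chosen order, into $256$ consecutive windows of equal size. This divides the run into $K$ phases.

Let $C_k$ consist of all cells read before phase $k$ and all cells of the blocks in the window of phase $k$. The order is chosen at the start of the sweep, so $C_k$ is determined by the run before phase $k$. Every cell read up to the end of phase $k$ lies in $C_k$. Moreover,

$$
|C_k|\le98TM+\frac{MD}{256}\le\frac{MD}{128}.\tag{5.7}
$$

*Comparison runs.* Draw a further independent uniform bit $\xi(c)$ for every cell $c$. For $k=0,\dots,K+1$, define a run $\mathcal R_k$ as follows. A cell $c$ that is read for the first time receives the bit $\xi(c)$, with one exception. If $c$ is the last unread cell of a group of some $v_j$ with $j<k\nu$, it receives the bit that makes the parity of that group equal to $\sigma_j$. To define the runs also when (E1) fails, treat groups as sets and use the first applicable pair $(j,t)$.

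The run $\mathcal R_k$ depends on the path only through the bits $\sigma_j$ with $j<k\nu$. Given the table and a path satisfying (E1), the run $\mathcal R_{K+1}$ has the distribution of the true run. Indeed, under parity conditions on disjoint groups, a newly read bit is conditionally uniform unless it completes a group.

*Bad events.* For $1\le k\le K$, let $\mathcal B_k$ be the event that the set $C_k$ of the run $\mathcal R_{k-1}$ exposes some $v_j$ with $j\ge k\nu$. The state of such a vertex consists of bits with indices at least $(k-1)\nu$. It is therefore uniform and independent of the table and of $\mathcal R_{k-1}$.

Statement (E3) concerns only the table. If it holds, (5.7) shows that $\mathcal B_k$ has conditional probability at most $NT^{11}/T^{14}$. Hence

$$
\Pr\Big(\bigcup_{k=1}^K\mathcal B_k\Big)\le\Pr(\text{(E3) fails})+KNT^{-3}=o(1).\tag{5.8}
$$

*Agreement of the runs.* Suppose that no $\mathcal B_k$ occurs. We show by induction that the runs $\mathcal R_k,\dots,\mathcal R_{K+1}$ agree through phase $k$. This is trivial for $k=0$.

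If the claim holds for $k-1$, the runs $\mathcal R_{k-1},\dots,\mathcal R_{K+1}$ have the same set $C_k$. This set contains no group of any $v_j$ with $j\ge k\nu$, so no such group is completed by the end of phase $k$. The rules of $\mathcal R_k,\dots,\mathcal R_{K+1}$ differ only on these groups. They therefore give the same answers through phase $k$.

*Conclusion.* Outside the event in (5.8), the runs $\mathcal R_K$ and $\mathcal R_{K+1}$ have the same output. The output of $\mathcal R_K$ is independent of the last $\nu$ bits of the path. Under (E1) and (E2), Lemma 5.2 recovers these bits from any $(1/m)$-solution by a fixed rule. Thus the probability that (E1) and (E2) hold and the method succeeds is at most $2^{-\nu}+o(1)$.

By Lemma 5.1, the success probability conditional on (E1) and (E2) is also $o(1)$, uniformly over all methods. Averaging over the random choices of the method, we find a single problem on which its success probability is this small. ∎

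**Corollary 5.5.** *Fix $\beta>0$ and $d\ge1$. The problems in $\mathcal P(m,d,R)$ can be solved to accuracy $\varepsilon$ in a number of sweeps polynomial in $\log(2mR/\varepsilon)$ if and only if $d\le2$.*

*Proof.* Combine Theorems 4.5 and 5.4. ∎

*Remark 5.* Lemma 5.3 remains valid when the projection is replaced by the minimizer over $\mathcal Z_i$ of any differentiable strictly convex function chosen by the method. One replaces $a-\zeta$ by the negative gradient at $\zeta$. Theorem 5.4 therefore also covers varying penalties, proximal terms, and linearized subproblems.

*Remark 6.* Both defining features of a sweep are used: each block is called once, and the order is not changed during the sweep. The theorem makes no claim about methods that select the next block after seeing each answer, such as that of [9].

## 6. Conclusions

For feasible and bounded separable convex programs, the rank of the coupling matrices decides whether polylogarithmically many sweeps suffice. Up to rank two they do, without regularity assumptions, if the correction may solve a linear program. From rank three on, no substitution procedure and no reordering between sweeps can achieve this, because the subproblems do not release information fast enough.

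We have not optimized the exponents $5$ and $1/20$. The exact power of $m$ that is needed for a fixed rank $d\ge3$ remains to be determined. It would also be useful to identify classes of blocks of higher rank for which inequality (4.4) can be enforced with few columns, since the proof of Theorem 4.4 does not otherwise use the dimension.
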